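# COMMON APPROXIMATE FIXED POINTS OF COMMUTING FAMILIES OF NONEXPANSIVE MAPPINGS IN ASYMPTOTICALLY B-CONVEX SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an asymptotically B-convex Banach space, that is, a space whose asymptotic structure omits $\ell_1^n$ for some $n$. We prove that finitely or countably many commuting nonexpansive self-mappings of a bounded convex subset of $X$ always have a common approximate fixed point sequence. No compactness is assumed, and the hypothesis on $X$ survives every equivalent renorming. It is satisfied by $c_0$, by the space of compact operators on a Hilbert space and by James's space. In an arbitrary Banach space we obtain the same conclusion for nets and weak convergence. Both results rest on the construction of a contractive midpoint operation which almost commutes with the given mappings.

*Mathematics Subject Classification*: 47H09, 47H10, 47H20, 46B06.

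*Key words and phrases*: Common approximate fixed point, Commuting nonexpansive mappings, Asymptotic structure, Halpern iteration.

## 1. Introduction

In 1967 Halpern [15] proposed to approximate a fixed point of a nonexpansive mapping by pulling every iterate towards an anchor $y$. For a sequence of mappings the scheme reads

$$x_{n+1}=\lambda_{n+1}y+(1-\lambda_{n+1})T_{n+1}x_n,\qquad n\ge 0. \tag{1}$$

In 1997 Shimizu and Takahashi [22] used it to find a common fixed point of two commuting mappings in a Hilbert space, taking for $T_n$ their Cesàro means. In 2003 O'Hara, Pillay and Xu [20] isolated the property of these means on which the proof depends. In 2008 Ceng, Cubiotti and Yao carried the resulting criterion over to Banach spaces.

**Theorem 1.1.** [7, Theorem 3.1]. *Let $C$ be a closed convex subset of a reflexive Banach space with a weakly sequentially continuous duality mapping. Let $T_1,T_2,\dots$ and $V_1,\dots,V_N$ be nonexpansive self-mappings of $C$ such that*

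$$\lim_{n\to\infty}\ \sup_{x\in\tilde C}\|T_nx-V_k(T_nx)\|=0,\qquad k=1,\dots,N, \tag{2}$$

*for every bounded $\tilde C\subset C$. Suppose that $P$ is a sunny nonexpansive retraction of $C$ onto $\bigcap_k Fix(V_k)$, that $x_0,y\in C$ and that $Py\in\bigcap_n Fix(T_n)$. If $\lambda_n\in(0,1)$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$, then the sequence (1) converges strongly to $Py$.*

This theorem does not say when mappings $T_n$ satisfying (2) exist. If $C$ is bounded, they exist exactly when $V_1,\dots,V_N$ have a *common approximate fixed point sequence*, that is, a sequence $\{z_n\}\subset C$ with $\|z_n-V_kz_n\|\to0$ for every $k$. Indeed one may take $z_n=T_nx$ in one direction and constant mappings $T_n$ in the other.

For a single mapping such a sequence exists in every Banach space, by the contraction principle. For several commuting mappings, Cesàro means provide one when the mappings are affine or, by the methods of Bruck [6], when the space is uniformly convex. Outside these cases one meets a long-standing problem (see Wiśnicki [23]):

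*In which Banach spaces must commuting nonexpansive self-mappings of a bounded convex set have a common approximate fixed point sequence?*

The classical positive answers for nonlinear mappings produce an actual common fixed point. In 1963 DeMarr [8] treated compact convex sets, and in 1988 Baillon [2] treated bounded hyperconvex spaces. In 1974 Bruck [5] reduced the case of a weakly compact convex set to the fixed point property of its closed convex subsets. A 2026 preprint combines this reduction with a proof of the fixed point property in reflexive spaces.

**Theorem 1.2.** [21]. *Every commuting family of nonexpansive self-mappings of a nonempty bounded closed convex subset of a reflexive Banach space has a common fixed point.*

By the preprint [24], Bruck's reduction also applies to weakly compact convex sets in spaces isomorphic to $c_0$. It does not apply to general bounded convex sets in $c_0$: the mapping $(t_1,t_2,\dots)\mapsto(1,t_1,t_2,\dots)$ has no fixed point in the unit ball. As far as we know, the problem was open for $c_0$ even with its usual norm.

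In this paper the problem is solved affirmatively in every *asymptotically B-convex* space (Theorem 4.1). Equivalently, a counterexample can exist only in a space whose asymptotic structure contains $\ell_1^n$ for all $n$. The result covers, under every equivalent norm, the space $c_0$, the space of compact operators on a Hilbert space, James's space and all asymptotically uniformly smooth spaces. It also covers the spaces of Theorem 1.1.

Two further results are obtained. If $C$ is a separable bounded convex subset of such a space, then (2) can be achieved on compact sets by mappings $T_n$ built from the $V_k$ by compositions and convex combinations (Corollary 4.2). With no assumption on the space, there is always a net $\{x_\alpha\}$ with $V_kx_\alpha-x_\alpha\to0$ weakly (Theorem 3.2).

The main new tool is Theorem 3.1. It says that commuting nonexpansive mappings, however nonlinear, are almost affine with respect to a suitable nonsymmetric midpoint. No fixed point theorem other than the contraction principle is used in the proofs.

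## 2. Preliminaries

Throughout, $X$ is a real Banach space and $C$ is a nonempty convex subset of $X$, not necessarily closed. We write $B_E$ for the closed unit ball of a subspace $E$, and $\operatorname{cof}(X)$ for the family of closed subspaces of finite codimension. A mapping $V:C\to C$ is nonexpansive if $\|Vx-Vy\|\le\|x-y\|$ for all $x,y\in C$. If $C$ is bounded, then

$$\inf_{x\in C}\|x-Vx\|=0, \tag{3}$$

as one sees by iterating the strict contractions $x\mapsto ty+(1-t)Vx$ with $t>0$ small.

For $n\ge1$ set

$$\beta_n(X)=\inf_{E_1}\ \sup_{e_1\in B_{E_1}}\cdots\ \inf_{E_n}\ \sup_{e_n\in B_{E_n}}\ \min_{\sigma\in\{-1,1\}^n}\Big\|\sum_{i=1}^n\sigma_ie_i\Big\|,$$

where each $E_i$ ranges over $\operatorname{cof}(X)$. The space $X$ is called *asymptotically B-convex* if $\beta_n(X)<n$ for some $n$. This is the asymptotic counterpart of Beck's condition [3]. In the language of Maurey, Milman and Tomczak-Jaegermann [19], it means that some $\ell_1^n$ does not belong to the asymptotic structure of $X$.

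An *$(n,b)$-strategy* is a rule which selects subspaces $E_i=E_i(e_1,\dots,e_{i-1})\in\operatorname{cof}(X)$ in such a way that $\min_\sigma\|\sum_i\sigma_ie_i\|\le b$ whenever $e_i\in B_{E_i}$ for $i=1,\dots,n$. Such a strategy exists for every $b>\beta_n(X)$, and its existence implies $\beta_n(X)\le b$. The following facts are of a standard kind.

**Proposition 2.1.**

(i) *Asymptotic B-convexity is preserved by isomorphisms and by finite direct sums.*

(ii) *The following spaces are asymptotically B-convex: $c_0(\Gamma)$; the space $K(H)$ of compact operators on a Hilbert space; James's space; every asymptotically uniformly smooth space; every reflexive space with a weakly sequentially continuous duality mapping.*

*Proof.* (i) Suppose that $X$ has an $(m,b)$-strategy and an $(n,b')$-strategy, where $b,b'>0$. Divide $mn$ moves into $n$ blocks of length $m$. In the $j$-th block follow the first strategy, intersecting its subspaces with the $j$-th subspace of the second. A signed sum $s_j$ of the block has norm at most $b$, and we pass $s_j/b$ to the second strategy. This gives $\beta_{mn}(X)\le\beta_m(X)\beta_n(X)$. Hence $X$ is asymptotically B-convex if and only if $\inf_n\beta_n(X)/n=0$, which is an isomorphic condition.

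Now let $X$ have an $(m,b)$-strategy and $Y$ an $(n,b')$-strategy, with $b<m$ and $b'<n$. In $X\oplus_\infty Y$ use again $n$ blocks of length $m$. In the $j$-th block follow the first strategy in $X$ and keep the $j$-th subspace of the second in $Y$. A signed sum $(s_j,t_j)$ of the block satisfies $\|s_j\|\le b$, and we pass $t_j/m$ to the second strategy. Thus $\beta_{mn}(X\oplus_\infty Y)\le\max\{nb,mb'\}<mn$.

(ii) James's space has a basis whose block sequences satisfy an upper $\ell_2$-estimate, so a gliding hump argument gives $\beta_n=O(\sqrt n)$. In the other cases we show that $\beta_2<2$. It suffices to find $c<2$ such that every $x\in B_X$ admits $E\in\operatorname{cof}(X)$ with $\|x+e\|\le c$ for all $e\in B_E$.

In $c_0(\Gamma)$ let $E$ consist of the vectors vanishing on the finite set where $|x|>1/2$. Then $c=3/2$ will do.

In $K(H)$ choose a finite-rank orthogonal projection $Q$ with $\|x-QxQ\|\le1/100$, and let $E=\{e:QeQ=0\}$. For unit vectors $u,v$ put $t=\max\{\|u-Qu\|,\|v-Qv\|\}$. Then for $e\in B_E$,

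$$|\langle(QxQ+e)u,v\rangle|\le\sqrt{1-t^2}+\min\{1,2t\}\le1+\sqrt3/2,$$

so $c=1.9$ will do.

Asymptotic uniform smoothness [17] means that

$$\bar\rho(t):=\sup_{\|x\|=1}\ \inf_{E\in\operatorname{cof}(X)}\ \sup_{e\in B_E}\|x+te\|-1=o(t)\qquad(t\to0).$$

If $0<t\le1$ and $\bar\rho(t)<t/2$, then $c=2-t/2$ serves for unit vectors $x$, and by convexity for all $x\in B_X$.

Finally let $X$ be reflexive with a weakly sequentially continuous duality mapping of gauge $\varphi$, and let $\Phi(t)=\int_0^t\varphi(r)\,dr$. It is known [18] that

$$\limsup_j\Phi(\|x+e_j\|)=\Phi(\|x\|)+\limsup_j\Phi(\|e_j\|)$$

whenever $e_j\to0$ weakly. Since $\Phi(2)>2\Phi(1)$, there is $c\in(0,2)$ with $\Phi(c)>2\Phi(1)$. If no subspace served for some $x\in B_X$, then $0$ would be in the weak closure of $\{e\in B_X:\|x+e\|>c\}$. This relatively weakly compact set would then contain a weakly null sequence, contrary to the last identity. ∎

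Let now $V_1,\dots,V_N$ be commuting nonexpansive self-mappings of $C$. By a *law* we mean a finitely supported probability measure $\nu$ on $C$. Its *spread* and its *defect* are

$$s(\nu)=\mathbb E\|\xi-\xi'\|,\qquad \delta(\nu)=\max_{1\le k\le N}\ \min_{(\xi,\tilde\xi)}\mathbb E\|V_k\xi-\tilde\xi\|.$$

In the first formula $\xi,\xi'$ are independent random points with law $\nu$. In the second, the minimum is taken over all joint distributions of two random points $\xi,\tilde\xi$ each having law $\nu$.

**Lemma 2.1.** *Let $\psi$ be a $1$-Lipschitz mapping of $C$ into a normed space, and let $\xi,\xi'$ be independent with law $\nu$. Then for every $k$,*

$$\mathbb E\|\psi(V_k\xi)-\psi(\xi)\|\le\delta(\nu)+2\,\mathbb E\|\psi(\xi)-\psi(\xi')\|.$$

*In particular $\mathbb E\|V_k\xi-\xi\|\le\delta(\nu)+2s(\nu)$.*

*Proof.* Take a minimizing pair $(\xi,\tilde\xi)$, and take $\xi'$ independent of it. Apply the triangle inequality along $\psi(V_k\xi),\psi(\tilde\xi),\psi(\xi'),\psi(\xi)$. ∎

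**Lemma 2.2.** *If every $V_k$ satisfies (3), then there are laws of arbitrarily small defect.*

*Proof.* Fix $x\in C$. For all $z\in C$ we have $\|V_k^Lx-x\|\le2\|x-z\|+L\|V_kz-z\|$. Hence $\|V_k^Lx-x\|/L\to0$ as $L\to\infty$.

Write $V^a=V_1^{a_1}\cdots V_N^{a_N}$, and let $\xi=V^ax$ with $a$ uniformly distributed on $\{0,\dots,L-1\}^N$. Define $\tilde\xi$ by increasing $a_k$ by one modulo $L$. Then $V_k\xi=\tilde\xi$ unless $a_k=L-1$, and therefore $\mathbb E\|V_k\xi-\tilde\xi\|\le\|V_k^Lx-x\|/L$. ∎

**Lemma 2.3.** *Let $g$ be a real function of $n$ independent, finitely valued random variables. Suppose that $g$ changes by at most $c$ when one variable is changed. If $g'$ is an independent copy of $g$, then $\mathbb E|g-g'|\le c\sqrt{2n}$.*

*Proof.* Conditioning on the variables one after another writes $g-\mathbb Eg$ as a sum of $n$ orthogonal martingale differences, each bounded by $c$. Thus $\mathbb E|g-g'|^2=2\operatorname{Var}g\le2nc^2$. ∎

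## 3. Weak Approximation in Arbitrary Banach Spaces

In this section no condition is imposed on $X$. A mapping $\mu:C\times C\to C$ will be called a *midpoint operation* for $V_1,\dots,V_N$ if it has the following two properties:

[M1] $\|\mu(x,y)-\mu(x',y')\|\le\frac12\|x-x'\|+\frac12\|y-y'\|$ for all $x,y,x',y'\in C$.

[M2] There is a product $W=V^a$, possibly the identity, such that $\mu(x,x)=Wx$ for all $x\in C$.

These properties imply

$$\|\mu(x,y)-Wx\|\le\tfrac12\|x-y\|,\qquad\|\mu(x,y)-Wy\|\le\tfrac12\|x-y\|. \tag{4}$$

**Theorem 3.1.** *Let $V_1,\dots,V_N$ be commuting nonexpansive self-mappings of a convex subset $C$ of a Banach space. For every $\varepsilon>0$ there is a midpoint operation $\mu$ such that*

$$\|V_k\mu(x,y)-\mu(V_kx,V_ky)\|\le\varepsilon\|x-y\|\qquad\forall x,y\in C \tag{5}$$

*for $k=1,\dots,N$.*

The construction is a triangular scheme of Krasnosel'skiĭ–Mann type. The idea of improving midpoints by repeatedly relaxing a chain of points comes from Descombes and Lang [9]. Here the chain is twisted by one of the mappings, so that applying this mapping nearly amounts to moving one link along the chain.

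*Proof.* We show by induction on $d=0,1,\dots,N$ that, for every $\varepsilon>0$, (5) can be achieved for all $k\le d$. For $d=0$ take $\mu(x,y)=(x+y)/2$.

Let $d\ge1$ and $V=V_d$. Choose positive integers $\ell$ and then $m$ such that

$$\frac1\ell+\frac{2(\ell+1)}{\sqrt m}\le\varepsilon. \tag{6}$$

By the induction hypothesis there is a midpoint operation $\mu$, with $\mu(x,x)=Wx$, which satisfies (5) for $k<d$ with $1/m$ in place of $\varepsilon$.

For a sequence $z=(z_i)_{i\ge0}$ in $C$ define

$$(Az)_i=\mu(Vz_i,z_{i+1}),\qquad\gamma(z)=\sup_i\|Vz_i-z_{i+1}\|.$$

For $x,y\in C$ define the sequence $z(x,y)$ by

$$z_i(x,y)=V^i\big((1-t_i)x+t_iy\big),\qquad t_i=\min\Big\{1,\max\Big\{0,\ \frac12+\frac{i-m/2}{\ell}\Big\}\Big\}.$$

The new operation is

$$\mu'(x,y)=\big(A^mz(x,y)\big)_0 .$$

Put $b_i=2^{-m}\binom mi$, so that $b_i\le1/\sqrt m$. From [M1] and Pascal's rule we get

$$\|(A^mz)_0-(A^mz')_0\|\le\sum_{i=0}^mb_i\|z_i-z_i'\|. \tag{7}$$

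The set $I=\{i\ge 0:t_{i+1}>0,\ t_i<1\}$ has at most $\ell+1$ elements. For $i\notin I$ we have $t_i=t_{i+1}\in\{0,1\}$. The rest of the proof has four steps.

**Step 1.** We claim that $\mu'$ is a midpoint operation. Indeed $t_{m-i}=1-t_i$ for $0\le i\le m$, so $\sum_ib_it_i=1/2$, and [M1] follows from (7). Moreover $z_i(x,x)=V^ix$, whence $Az(x,x)=z(WVx,WVx)$. Therefore $\mu'(x,x)=(WV)^mx$, which is [M2].

**Step 2.** We claim that

$$\gamma\big(A^jz(x,y)\big)\le\|x-y\|/\ell\qquad\forall j\ge0. \tag{8}$$

For $j=0$ this holds because $V^{i+1}$ is nonexpansive and $|t_{i+1}-t_i|\le1/\ell$. For any sequence $z$, (4) gives

$$\|(Az)_i-Wz_{i+1}\|\le\tfrac12\gamma(z),\qquad\|(Az)_{i+1}-WVz_{i+1}\|\le\tfrac12\gamma(z).$$

Apply $V$ to the two points in the first inequality and use $VW=WV$. It follows that $\gamma(Az)\le\gamma(z)$, which proves (8).

**Step 3.** We claim that $\mu'$ satisfies (5) for $k=d$. By (8),

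$$\big\|V\mu'(x,y)-\big(A^mz(x,y)\big)_1\big\|\le\|x-y\|/\ell .$$

Since $A$ commutes with the shift of the index, $(A^mz(x,y))_1=(A^mz^+)_0$, where $z_i^+=z_{i+1}(x,y)$. Now compare

$$z_i^+=V^{i+1}\big((1-t_{i+1})x+t_{i+1}y\big)\quad\text{with}\quad z_i(Vx,Vy)=V^i\big((1-t_i)Vx+t_iVy\big).$$

These points coincide for $i\notin I$. For $i\in I$ both lie within $\|x-y\|$ of $V^{i+1}x$. Hence (7) yields

$$\|(A^mz^+)_0-\mu'(Vx,Vy)\|\le\frac{2(\ell+1)}{\sqrt m}\|x-y\|,$$

and the claim follows from (6).

**Step 4.** We claim that $\mu'$ satisfies (5) for $k<d$. Let $U=V_k$ act on sequences termwise. Since $UV=VU$, the choice of $\mu$ gives

$$\sup_i\|(UAz)_i-(AUz)_i\|\le\gamma(z)/m .$$

The mapping $A$ does not increase the supremum distance between sequences. Adding up $m$ such errors and using (8), we obtain

$$\big\|U\mu'(x,y)-\big(A^mUz(x,y)\big)_0\big\|\le\|x-y\|/\ell .$$

The points $Uz_i(x,y)$ and $z_i(Ux,Uy)$ coincide for $i\notin I$. For $i\in I$ both lie within $\|x-y\|$ of $V^iUx$. The claim again follows from (7) and (6), and the induction is finished. ∎

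**Corollary 3.1.** *Let $V_1,\dots,V_N$ be as in Theorem 3.1, let $w_1,\dots,w_n$ be positive dyadic rationals with sum $1$, and let $\varepsilon>0$. There is a mapping $M:C^n\to C$ such that for all $x,x'\in C^n$ and all $k$,*

$$\|M(x)-M(x')\|\le\sum_{i=1}^nw_i\|x_i-x_i'\|, \tag{9}$$

$$\|V_kM(x)-M(V_kx_1,\dots,V_kx_n)\|\le\varepsilon\max_{i,j}\|x_i-x_j\|. \tag{10}$$

*Suppose moreover that $\xi_1,\dots,\xi_n$ are independent, with laws $\nu_1,\dots,\nu_n$ supported in one set of diameter at most $D$. Then the law $\nu$ of $M(\xi_1,\dots,\xi_n)$ satisfies*

$$s(\nu)\le\sum_iw_is(\nu_i),\qquad\delta(\nu)\le\sum_iw_i\delta(\nu_i)+\varepsilon D. \tag{11}$$

*Proof.* Choose $r\ge1$ so that all the numbers $2^rw_i$ are integers, and take $\mu$ satisfying (5) with $\varepsilon/r$. Let $M_0$ be the identity of $C$, and let $M_{j+1}(x,y)=\mu(M_j(x),M_j(y))$ for $x,y\in C^{2^j}$. By induction, $M_j$ satisfies (9) with equal weights and (10) with $j\varepsilon/r$. Obtain $M$ from $M_r$ by repeating the $i$-th argument $2^rw_i$ times.

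The first inequality in (11) is immediate from (9). For the second, fix $k$ and take independent minimizing pairs $(\xi_i,\tilde\xi_i)$. Then $M(\tilde\xi_1,\dots,\tilde\xi_n)$ has law $\nu$, and (9) and (10) give the required bound for its mean distance from $V_kM(\xi_1,\dots,\xi_n)$. ∎

The next lemma makes a law almost deterministic from the point of view of finitely many Lipschitz functions. It is essential for Section 4 that the spread does not increase.

**Lemma 3.1.** *Let $\nu_0$ be a law, let $\eta>0$, and let $\Psi$ be a finite family of Lipschitz mappings of $C$ into finite-dimensional normed spaces. There is a law $\nu$ such that*

$$s(\nu)\le s(\nu_0),\qquad\delta(\nu)\le\delta(\nu_0)+\eta,\qquad\mathbb E\|\psi(\xi)-\psi(\xi')\|\le\eta\quad\forall\psi\in\Psi,$$

*where $\xi,\xi'$ are independent with law $\nu$.*

*Proof.* Passing to coordinates and decreasing $\eta$, we may assume that the members of $\Psi$ are real functions with a common Lipschitz constant $L$. Let $D$ be the diameter of the support of $\nu_0$. Apply Corollary 3.1 with $n$ a power of two, $w_i=1/n$, $\nu_i=\nu_0$ and $\varepsilon D\le\eta$.

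The first two conclusions follow from (11). By (9) and Lemma 2.3, $\mathbb E|\psi(\xi)-\psi(\xi')|\le LD\sqrt{2/n}$, which is at most $\eta$ for large $n$. ∎

Deducing fixed points in a compactification from concentration of measure is an idea of Gromov and Milman [13]; see also Glasner [12]. Lemma 3.1 allows us to use it here.

**Theorem 3.2.** *Let $\mathcal S$ be a commuting family of nonexpansive self-mappings of a convex subset $C$ of a Banach space. Suppose that $C$ is bounded or, more generally, that every $V\in\mathcal S$ satisfies (3). Then there is a net $\{x_\alpha\}\subset C$ such that*

$$\psi(Vx_\alpha)-\psi(x_\alpha)\to0$$

*for every $V\in\mathcal S$ and every Lipschitz function $\psi:C\to\mathbb R$. In particular $Vx_\alpha-x_\alpha\to0$ weakly for every $V\in\mathcal S$.*

*Proof.* Fix $V_1,\dots,V_N\in\mathcal S$, a finite set $\Psi$ of real $1$-Lipschitz functions and $\eta>0$. By Lemmas 2.2, 3.1 and 2.1 there is a finitely valued random point $\xi$ with

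$$\mathbb E\sum_{k=1}^N\sum_{\psi\in\Psi}|\psi(V_k\xi)-\psi(\xi)|\le\eta .$$

At some value of $\xi$ the double sum is at most $\eta$. These values, indexed by the finite data with their natural order, form the required net. ∎

**Remark 3.1.** Fix $o\in C$, and let $h$ be a pointwise cluster point of the functions $z\mapsto\|z-x_\alpha\|-\|o-x_\alpha\|$. Theorem 3.2 with $\psi=\|Vz-\cdot\|$ gives

$$\|Vz-x_\alpha\|=\|Vz-Vx_\alpha\|+o(1)\le\|z-x_\alpha\|+o(1).$$

Hence $h(Vz)\le h(z)$ for all $z\in C$ and all $V\in\mathcal S$. Such subinvariant metric functionals were studied by Gaubert and Vigeral [11] for one mapping, and by Gutiérrez and Nevanlinna [14] for commuting families under additional hypotheses.

## 4. Strong Approximation in Asymptotically B-convex Spaces

We now prove the main result of the paper.

**Theorem 4.1.** *Let $X$ be an asymptotically B-convex Banach space and let $C$ be a nonempty bounded convex subset of $X$. If $V_1,\dots,V_N:C\to C$ are commuting nonexpansive mappings, then*

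$$\inf_{x\in C}\ \max_{1\le k\le N}\|x-V_kx\|=0 .$$

*Consequently every countable commuting family of nonexpansive self-mappings of $C$ has a common approximate fixed point sequence. For an arbitrary commuting family the same holds with a net.*

The plan is to minimize the spread among laws of small defect. If the limiting minimum is positive, then (9) is nearly an equality on the diagonals of random cubes, so the normalized edges of these cubes nearly form a basis of $\ell_1^n$. Extremal arguments of this kind go back to James [16] and to Bourgain, Milman and Wolfson [4], and the comparison of diagonals with edges goes back to Enflo [10]. Lemma 3.1 then lets us place the edges, one after another, close to prescribed subspaces of finite codimension.

*Proof.* The last two assertions follow from the first, applied to finite subfamilies. Multiplying the norm by a constant, we assume that $\operatorname{diam}C\le1$. For $\eta>0$ set

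$$\Delta(\eta)=\inf\{s(\nu):\delta(\nu)\le\eta\}.$$

By Lemma 2.2 we have $0\le\Delta(\eta)\le1$. As $\eta$ decreases to $0$, the numbers $\Delta(\eta)$ increase to a limit $\Delta$.

**Step 1.** We claim that it suffices to prove $\Delta=0$. Indeed, in that case there is for each $\eta>0$ a law with $\delta(\nu)\le\eta$ and $s(\nu)\le\eta$. By Lemma 2.1, some point $x$ of its support satisfies $\sum_k\|V_kx-x\|\le3N\eta$.

From now on we suppose that $\Delta>0$ and seek a contradiction.

**Step 2.** We fix the parameters. Choose an $(n,b)$-strategy for $X$ with $b<n$. Choose $q\in\{\frac12,\frac14,\frac18,\dots\}$ so small that

$$n\Big(1-\frac{20q}{\Delta}\Big)>b. \tag{12}$$

Put $w_i=(1-q)q^{i-1}$ for $i<n$ and $w_n=q^{n-1}$. These are dyadic rationals with sum $1$, and for every $i$,

$$w_i\ge w_n,\qquad\sum_{j>i}w_j\le2qw_i . \tag{13}$$

Let $p=(\Delta/4)^n$. Choose $\eta>0$ so small that

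$$\Delta(\eta)\ge\frac\Delta2,\qquad\frac{2^n}{w_n}\big(\Delta+\eta-\Delta(2\eta)\big)+3n\eta\le pq. \tag{14}$$

Let $M$ be given by Corollary 3.1 for these weights and $\varepsilon=\eta$. Finally fix a point $o\in C$ and a law $\nu_0$ with $\delta(\nu_0)\le\eta/2$ and $s(\nu_0)\le\Delta+\eta$.

**Step 3.** We construct a random play against the strategy. By induction on $i=1,\dots,n$ we shall define a nonrandom law $\nu_i$ and two random points $\xi_i,\xi_i'$ with this law, all $2n$ points being independent. We shall also define a random subspace $E_i$, depending only on the first $i-1$ pairs, and a random vector $e_i\in B_{E_i}$, depending only on the first $i$ pairs.

Suppose that this has been done for the indices less than $i$. Let $E_i=E_i(e_1,\dots,e_{i-1})$ be the subspace selected by the strategy. The first $i-1$ pairs have only finitely many possible values. Each of these values determines a $1$-Lipschitz mapping

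$$C\to X/E_i,\qquad y\mapsto w_i^{-1}M(\xi_1,\dots,\xi_{i-1},y,o,\dots,o)+E_i,$$

into a finite-dimensional space. Apply Lemma 3.1 to $\nu_0$, to the number $\eta/2$ and to all these mappings at once. We obtain a single law $\nu_i$ with

$$\delta(\nu_i)\le\eta,\qquad\Delta/2\le s(\nu_i)\le\Delta+\eta, \tag{15}$$

where the lower bound comes from $s(\nu_i)\ge\Delta(\eta)$.

Let $\xi_i,\xi_i'$ have law $\nu_i$ and be independent of each other and of the earlier points. Put $r_i=\|\xi_i-\xi_i'\|$ and

$$u_i=\frac1{w_i}\Big(M(\xi_1,\dots,\xi_{i-1},\xi_i,o,\dots,o)-M(\xi_1,\dots,\xi_{i-1},\xi_i',o,\dots,o)\Big).$$

Then $\|u_i\|\le r_i$ by (9). Conditioning on the first $i-1$ pairs, we get from the choice of $\nu_i$ that

$$\mathbb E\operatorname{dist}(u_i,E_i)\le\eta. \tag{16}$$

For each value of the first $i$ pairs choose $e_i\in B_{E_i}$ with

$$\|u_i-r_ie_i\|\le3\operatorname{dist}(u_i,E_i). \tag{17}$$

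If $r_i=0$, take $e_i=0$. Otherwise take $v\in E_i$ with $\|u_i-v\|\le\frac32\operatorname{dist}(u_i,E_i)$, and let $e_i=v/\max\{r_i,\|v\|\}$. Then $\|v-r_ie_i\|=\max\{0,\|v\|-r_i\}\le\|u_i-v\|$, so (17) holds. This completes the construction.

Since the subspaces were selected by the strategy, every outcome satisfies

$$\min_{\sigma\in\{-1,1\}^n}\Big\|\sum_{i=1}^n\sigma_ie_i\Big\|\le b. \tag{18}$$

**Step 4.** We claim that all diagonals of the random cube are long on average. For $\sigma\in\{-1,1\}^n$ define $\zeta^\sigma\in C^n$ by $\zeta^\sigma_i=\xi_i$ if $\sigma_i=1$ and $\zeta_i^\sigma=\xi_i'$ if $\sigma_i=-1$. By (9),

$$G_\sigma:=\sum_{i=1}^nw_ir_i-\|M(\zeta^\sigma)-M(\zeta^{-\sigma})\|\ge0 .$$

The points $M(\zeta^\sigma)$ and $M(\zeta^{-\sigma})$ are independent, and both have the law $\nu$ of $M(\xi_1,\dots,\xi_n)$. By (11) and (15) we have $\delta(\nu)\le2\eta$, so that $s(\nu)\ge\Delta(2\eta)$. Therefore

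$$\mathbb E\,G_\sigma=\sum_{i=1}^nw_is(\nu_i)-s(\nu)\le\Delta+\eta-\Delta(2\eta). \tag{19}$$

**Step 5.** Consider the nonnegative random variable

$$R=\frac1{w_n}\sum_\sigma G_\sigma+3\sum_{i=1}^n\operatorname{dist}(u_i,E_i).$$

We claim that there is an outcome for which

$$R\le q\qquad\text{and}\qquad r_i\ge\Delta/4\quad(i=1,\dots,n). \tag{20}$$

Indeed $r_i\le1$ and $\mathbb Er_i\ge\Delta/2$, so the event $r_i\ge\Delta/4$ has probability at least $\Delta/4$. These $n$ events are independent, and hence their intersection has probability at least $p$. On the other hand $\mathbb ER\le pq$ by (14), (16) and (19). Thus $R$ cannot exceed $q$ everywhere on the intersection. We fix an outcome satisfying (20).

**Step 6.** We claim that this outcome violates (18). Fix $\sigma$, and choose $f\in X^*$ with $\|f\|\le1$ and

$$f\big(M(\zeta^\sigma)-M(\zeta^{-\sigma})\big)=\|M(\zeta^\sigma)-M(\zeta^{-\sigma})\| .$$

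Fix $i$. Let $a$ and $a'$ be obtained from $(\xi_1,\dots,\xi_n)$ by putting $\zeta_i^\sigma$ and $\zeta_i^{-\sigma}$, respectively, in the $i$-th place. By (9),

$$\|M(\zeta^\sigma)-M(a)\|\le\sum_{j\ne i,\ \sigma_j=-1}w_jr_j,\qquad\|M(a')-M(\zeta^{-\sigma})\|\le\sum_{j\ne i,\ \sigma_j=1}w_jr_j .$$

Consequently

$$f\big(M(a)-M(a')\big)\ge\|M(\zeta^\sigma)-M(\zeta^{-\sigma})\|-\sum_{j\ne i}w_jr_j=w_ir_i-G_\sigma .$$

If the entries of $a$ and $a'$ after the $i$-th are replaced by $o$, then $M(a)-M(a')$ becomes $\sigma_iw_iu_i$. Since $\operatorname{diam}C\le1$, it follows from (9) and (13) that

$$\|M(a)-M(a')-\sigma_iw_iu_i\|\le2\sum_{j>i}w_j\le4qw_i .$$

Hence $\sigma_if(u_i)\ge r_i-G_\sigma/w_n-4q$. Together with (17) and (20) this gives

$$r_i\,\sigma_if(e_i)\ge r_i-R-4q\ge r_i-5q,$$

and so $\sigma_if(e_i)\ge1-20q/\Delta$. Summing over $i$ and using (12), we obtain

$$\Big\|\sum_{i=1}^n\sigma_ie_i\Big\|\ge n\Big(1-\frac{20q}\Delta\Big)>b .$$

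As $\sigma$ was arbitrary, this contradicts (18). Therefore $\Delta=0$, and the theorem follows from Step 1. ∎

Proposition 2.1 now yields the following concrete cases.

**Corollary 4.1.** *The conclusions of Theorem 4.1 hold whenever $X$ is isomorphic to a closed subspace of $c_0(\Gamma)$, of $K(H)$, of James's space or of an asymptotically uniformly smooth space.*

We next return to condition (2). Let $\mathcal W$ be the smallest class of self-mappings of $C$ which contains the identity and $V_1,\dots,V_N$ and is closed under compositions and convex combinations. Its members are nonexpansive and fix every common fixed point of the $V_k$.

**Corollary 4.2.** *Let $C$ be a convex subset of an asymptotically B-convex space $X$. Let $V_1,\dots,V_N:C\to C$ be commuting nonexpansive mappings, each having a bounded orbit. Then for every compact $\tilde C\subset C$ and every $\varepsilon>0$ there is $T\in\mathcal W$ with*

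$$\max_k\ \sup_{x\in\tilde C}\|Tx-V_k(Tx)\|\le\varepsilon .$$

*If $C$ is separable, there is a sequence $\{T_n\}\subset\mathcal W$ which satisfies (2) for every compact $\tilde C\subset C$, and $\bigcap_nFix(T_n)=\bigcap_kFix(V_k)$.*

*Proof.* Fix $o\in C$. Since $\|V^ao-o\|\le\sum_k\|V_k^{a_k}o-o\|$, the joint orbit of $o$ is bounded. Order the multi-indices coordinatewise and set

$$\rho(z)=\inf_a\ \sup_{a'\ge a}\|z-V^{a'}o\| .$$

This function is convex, has bounded sublevel sets and satisfies $\rho(V_kz)\le\rho(z)$. Hence $\rho(Tz)\le\rho(z)$ for all $T\in\mathcal W$.

Let $y_1,\dots,y_m$ be an $\varepsilon/4$-net of $\tilde C$. The set

$$K=\{(Ty_1,\dots,Ty_m):T\in\mathcal W\}\subset X^m$$

is bounded, convex and invariant under the coordinatewise action of each $V_k$. With the maximum norm, $X^m$ is asymptotically B-convex by Proposition 2.1. Theorem 4.1 gives $T\in\mathcal W$ with $\|Ty_j-V_kTy_j\|\le\varepsilon/2$ for all $j$ and $k$. Since $T-V_kT$ is $2$-Lipschitz, the first assertion follows.

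If $C$ is separable, choose $T_n$ for $\varepsilon=1/n$ and for the first $n$ terms of a dense sequence. The same Lipschitz bound gives (2) on compact sets. Taking $\tilde C=\{x\}$ shows that a point fixed by all the $T_n$ is fixed by all the $V_k$. The reverse inclusion holds because $T_n\in\mathcal W$. ∎

**Remark 4.1.** Under the hypotheses of Corollary 4.2, let $\lambda_n\in(0,1)$ and $\lambda_n\to0$. In the scheme (1) choose $T_{n+1}\in\mathcal W$ for $\tilde C=\{x_n\}$ and $\varepsilon=1/(n+1)$. Then $\rho(T_{n+1}x_n)\le\rho(x_n)\le\max\{\rho(x_0),\rho(y)\}$, and

$$\|x_{n+1}-V_kx_{n+1}\|\le2\lambda_{n+1}\|y-T_{n+1}x_n\|+\frac1{n+1}\to0 .$$

So the iterates themselves form a common approximate fixed point sequence. The choice of $T_{n+1}$ depends on the mappings, and we obtain no bound for the number of evaluations it requires.

The last example shows that the hypothesis on $X$ cannot simply be omitted. It is a variation on Alspach's mapping [1], and no priority is claimed for it.

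**Example 4.1.** Let $\Omega$ be the space of sequences $\omega=(\omega_0,\omega_1,\dots)$ in $[0,1]$ with the product Lebesgue measure, and let $\theta\omega=(\omega_1,\omega_2,\dots)$. On $C=\{u\in L^1(\Omega):0\le u\le1\}$ define

$$Tu=\mathbf 1_{\{\omega\,:\ \omega_0<u(\theta\omega)\}},\qquad Su=1-Tu .$$

Integration with respect to $\omega_0$ shows that $T$ and $S$ are isometries. If $u$ takes only the values $0$ and $1$, then $Tu=u\circ\theta$. Hence $TSu=1-(Tu)\circ\theta=STu$ for every $u\in C$. But $\|Tu-Su\|_1=1$, so that $\|u-Tu\|_1+\|u-Su\|_1\ge1$ throughout $C$.

Thus weak convergence in Theorem 3.2 cannot in general be replaced by norm convergence. Nor can the operation in Theorem 3.1 in general be symmetric. Indeed for $v=Tu$ and $v'=Su$ we have $Tv=Sv'$ and $Tv'=Sv$. If $\mu(x,y)=\mu(y,x)$ for all $x,y$, then (5) would give $1=\|T\mu(v,v')-S\mu(v,v')\|_1\le2\varepsilon$.

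**Remark 4.2.** Asymptotic B-convexity is a sufficient condition, not a characterization. Tsirelson's space is reflexive, so Theorem 1.2 applies to it, but it is not asymptotically B-convex. We do not know whether Theorem 4.1 holds in every Banach space which contains no isomorphic copy of $\ell_1$.
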